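# Minimum Wasserstein Estimation over Smooth Models: Sharp Rates and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic way to fit a generative model is to minimize its Wasserstein distance to the empirical measure. The general guarantee for this estimator is $n^{-1/d}$, however smooth the model is, and faster nonparametric rates have required smoothing the data or restricting the critic. In this paper, we determine the rate of the unmodified quadratic Wasserstein estimator for $s$-Hölder densities bounded away from zero on the torus of dimension $d\ge3$. Over an arbitrary model of such densities, its error is at most a constant times the approximation error plus $\tilde O(n^{-\alpha})$, where
$$\alpha=\min\Big\{\frac{s+1}{2s+d},\ \frac{s+2}{2d},\ \frac2d\Big\}>\frac1d .$$
We show that $\alpha$ cannot be improved. Restricting the bandwidth of the model removes the middle term but not the last. The estimator is then minimax optimal, up to logarithms, exactly when $(d-4)s\le d$. Our main tool is a bound on the empirical transport map at every frequency, which remains effective above dimension four.

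## 1. Introduction

Minimum Wasserstein estimation (Bassetti et al., 2006; Bernton et al., 2019) selects the member of a model that is closest in transport distance to the empirical measure $\nu_n$. It needs no likelihood, and it is the principle behind Wasserstein generative adversarial networks (Arjovsky et al., 2017). Its usual analysis is the triangle inequality. If the model contains the true law $\nu$, then the minimizer $\hat\mu$ satisfies $W(\hat\mu,\nu)\le2W(\nu_n,\nu)$, which is of order $n^{-1/d}$. However, this bound ignores the model, whereas an $s$-smooth density can be learned at the rate $n^{-(s+1)/(2s+d)}$.

Several methods attain the faster rate by **changing the loss**. They either replace $\nu_n$ by a smoothed estimate (Liang, 2021; Niles-Weed & Berthet, 2022; Divol, 2022) or restrict the critic (Stéphanovitch et al., 2024). These results do not tell us whether the change is needed. Even for parametric models, Bernton et al. (2019, Section 2.1.3) left the multivariate rate open and raised the possibility of a bias of order $n^{-1/d}$.

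*Our first question is whether the exact Wasserstein loss benefits from a smooth model, and by how much.*

The difficulty is that the loss at the truth is already of order $n^{-1/d}$. To compare models at a finer accuracy, we need cancellation among the displacements of the empirical transport map. Linearizing the Monge–Ampère equation gives this cancellation in low dimension. For $d\ge5$, the direct bound on the quadratic remainder exceeds the linear term.

*Our second question is how large the low frequencies of the empirical transport map really are in high dimension.*

### 1.1 Main Contributions

**Transport error at every frequency:** We show that, at every frequency cutoff, the fluctuation of the empirical map is at most the size predicted by linearization, up to logarithms. For Lipschitz densities, the bias is $\tilde O(n^{-2/d})$ down to nearly the spacing of the sample. Both bounds hold for all $d\ge3$.

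**Sharp rate over smooth models:** We prove an oracle inequality with exponent $\alpha$, allowing nonconvex and misspecified models and inexact minimization. We also prove a matching lower bound. To our knowledge, this is the first rate faster than $n^{-1/d}$ for the exact loss over nonparametric smoothness classes.

**Minimax optimality and saturation:** For band-limited models, we obtain the sharp exponent $\min\{(s+1)/(2s+d),2/d\}$. In particular, the exact loss learns Lipschitz densities at the minimax rate, up to logarithms, in every dimension $d\ge3$.

### 1.2 Related Work

Bernton et al. (2019) prove consistency in general and a limit law in dimension one. García Trillos et al. (2025) study the sensitivity of the parametric estimator. Feizi et al. (2020) exhibit the scale $n^{-2/d}$ for Gaussian data and linear generators. For general generator classes, Biau et al. (2021) and Schreuder et al. (2021) use uniform convergence over the critic class, which gives $n^{-1/d}$ when all Lipschitz critics are allowed.

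Another line of work studies random matching by linearization (Caglioti et al., 2014; Ambrosio et al., 2019). Goldman et al. (2021) develop a large-scale regularity theory, and Goldman & Huesmann (2022) identify the fluctuations of averaged displacements for $d=2,3$. Kono (2026) proves central limit theorems for functionals of the map. Closest to our Theorem 1, González-Sanz et al. (2026) show that the empirical potential converges at essentially the rate $n^{-2/d}$ for $d\ge4$. Such a bound, even in $L^2$, controls the map below frequency $N$ only by $Nn^{-2/d}$. For $d\ge5$ and large $N$ below $n^{1/d}$, this exceeds both terms of our bound, up to logarithms.

Our proofs use several known ideas. The iteration over scales in Lemma 1 follows the strategy of Goldman et al. (2021). Lemma 4 combines the graph Laplacian structure of semi-discrete transport (Kitagawa et al., 2019; Delalande & Mérigot, 2023) with the truncation method of Stampacchia (1965). Lemma 5 uses the heat flow map of Kim & Milman (2012). It also uses deformations that preserve the law of a point process, as Bakhtin & Dow (2024) do in percolation. The middle term of $\alpha$ is an instance of the suboptimality of minimum contrast estimators over large classes (Birgé & Massart, 1993).

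## 2. Background and Problem Formulation

Fix $d\ge3$, $s>0$ and $L\ge2$, and put $\sigma=\min\{s,1\}$. We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify measures with their densities. The space $C^s$ consists of functions with $j=\lceil s\rceil-1$ derivatives, the last being $(s-j)$-Hölder. Define
$$\mathcal P=\mathcal P(s,L)=\Big\{\mu:\ \textstyle\int\mu=1,\ \ \|\mu\|_{C^s}\le L,\ \ \mu\ge1/L\Big\}.$$

We observe independent $Y_1,\dots,Y_n\sim\nu\in\mathcal P$, with empirical measure $\nu_n$. Let $W$ be the 2-Wasserstein distance on the torus. Given a model $\mathcal M\subset\mathcal P$, a *minimum Wasserstein estimator* is any measurable $\hat\mu\in\mathcal M$ satisfying
$$W^2(\hat\mu,\nu_n)\le\inf_{\mu\in\mathcal M}W^2(\mu,\nu_n)+\epsilon_{\rm opt}.\tag{1}$$

The optimal map from $\nu$ to any probability measure is $T=\nabla\Phi$, where $\Phi$ is convex on $\mathbb R^d$ and $u=|x|^2/2-\Phi$ is periodic (Cordero-Erausquin, 1999). We call
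$$\xi=T-\mathrm{id}=-\nabla u$$
the *displacement*. The squared distance equals $\int|\xi|^2d\nu$. Unless stated otherwise, the target is $\nu_n$.

Let $\Pi_N$ be the Fourier projection onto frequencies of length at most $N$. Norms are taken with respect to Lebesgue measure. The symbol $\lesssim$ hides constants depending only on $d,s,L$, and $\lessapprox$ also hides a power of $\log n$. Throughout, $n$ is sufficiently large in terms of $d,s,L$.

## 3. Low-Frequency Error of Empirical Transport

The potential $u$ is the first variation of $\mu\mapsto\frac12W^2(\mu,\nu_n)$ at $\nu$. A smooth perturbation of $\nu$ therefore mainly sees the low frequencies of $\xi$. These are much smaller than $\xi$ itself.

**Theorem 1.** *For every $\nu\in\mathcal P$ and $N\ge1$,*
$$\mathbb E\|\Pi_N\xi\|_2^2\lessapprox\frac{N^{d-2}}n+n^{-2(1+\sigma)/d}.$$

The first term is the variance of the linearized problem. We obtain it by showing that replacing one observation changes the potential in the manner of a Green function.

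The second term is the squared bias. The marginal constraint cancels the bias to first order and leaves a remainder that is quadratic in $\xi$. A direct bound on this remainder loses a factor $N$. We avoid that loss by proving that the derivative of its expectation is also of second order.

## 4. Convergence Analysis of the Minimum Wasserstein Estimator

### 4.1 Arbitrary Smooth Models

**Theorem 2 (Oracle inequality).** *For every $\nu\in\mathcal P$ and every nonempty $\mathcal M\subset\mathcal P$, the estimator (1) satisfies*
$$\mathbb EW^2(\hat\mu,\nu)\lesssim\inf_{\mu\in\mathcal M}W^2(\mu,\nu)+\epsilon_{\rm opt}+(\log n)^Cn^{-2\alpha},$$
*where $C=C(d,s,L)$ and $\alpha=\min\{\frac{s+1}{2s+d},\frac{s+2}{2d},\frac2d\}$.*

The three terms of $\alpha$ come from sampling noise, overfitting at the spacing of the sample, and the bias in Theorem 1, respectively. The theorem applies to any generator family whose densities lie in $\mathcal P$, regardless of its parametrization.

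### 4.2 Band-Limited Models

A model with no high frequencies cannot overfit at the spacing of the sample.

**Theorem 3 (Band-limited models).** *If $\mathcal M\subset\mathcal P$ and $\Pi_N\mu=\mu$ for all $\mu\in\mathcal M$, then*
$$\mathbb EW^2(\hat\mu,\nu)\lesssim\inf_{\mu\in\mathcal M}W^2(\mu,\nu)+\epsilon_{\rm opt}+(\log n)^C\Big(\frac{N^{d-2}}n+n^{-2(1+\sigma)/d}\Big).$$
*In particular, take $\epsilon_{\rm opt}=0$, $N=n^{1/(2s+d)}$ and $\mathcal M_N=\{\mu\in\mathcal P(s,C_0L):\Pi_N\mu=\mu\}$, for a sufficiently large constant $C_0$. Then*
$$\sup_{\nu\in\mathcal P}\mathbb EW^2(\hat\mu,\nu)\lessapprox n^{-2\beta},\qquad\beta=\min\Big\{\frac{s+1}{2s+d},\frac2d\Big\}.$$

### 4.3 Tightness

**Theorem 4 (Lower bounds).** *There is $L_0(d,s)$ such that the following hold for $L\ge L_0$ and $\epsilon_{\rm opt}=0$.*

*(a) There is a compact model $\mathcal M\subset\mathcal P$, depending on $n$, over which every minimum Wasserstein estimator satisfies $\sup_{\nu\in\mathcal M}\mathbb EW(\hat\mu,\nu)\gtrsim n^{-\alpha}$.*

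*(b) Every minimum Wasserstein estimator over $\mathcal M_N$ satisfies $\sup_{\nu\in\mathcal P}\mathbb EW(\hat\mu,\nu)\gtrapprox n^{-\beta}$.*

Hence the minimax rate for $\mathcal P$ is attained, up to logarithms, in exactly the following cases.

| Dimension | By every model in $\mathcal P$ containing $\nu$ | By $\mathcal M_N$ |
|---|---|---|
| $d=3,4$ | all $s>0$ | all $s>0$ |
| $5\le d\le8$ | $d/2-2\le s\le d/(d-4)$ | $s\le d/(d-4)$ |
| $d\ge9$ | no $s$ | $s\le d/(d-4)$ |

## 5. Conclusion

In this paper, we determine the worst-case rate of minimum quadratic Wasserstein estimation over smooth models, up to logarithms. Smoothness always improves on $n^{-1/d}$, and in high dimension the improvement stops at $n^{-2/d}$. Our analysis uses the quadratic cost, the torus and a lower bound on the densities. Other costs and domains with boundary are left for future work. We also leave open the exact rate for the particular model $\mathcal M=\mathcal P$ when the middle term of $\alpha$ is the smallest.

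## References

- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser.
- Ambrosio, Stra, Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Relat. Fields.*
- Arjovsky, Chintala, Bottou (2017). Wasserstein generative adversarial networks. *ICML.*
- Bakhtin, Dow (2024). Differentiability of limit shapes in continuous first passage percolation models. Preprint.
- Bassetti, Bodini, Regazzini (2006). On minimum Kantorovich distance estimators. *Statist. Probab. Lett.*
- Bernton, Jacob, Gerber, Robert (2019). On parameter estimation with the Wasserstein distance. *Inf. Inference.*
- Biau, Sangnier, Tanielian (2021). Some theoretical insights into Wasserstein GANs. *JMLR.*
- Birgé, Massart (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields.*
- Caglioti, Lucibello, Parisi, Sicuro (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E.*
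- Cordero-Erausquin (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris.*
- Delalande, Mérigot (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*
- Divol (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Relat. Fields.*
- Feizi, Farnia, Ginart, Tse (2020). Understanding GANs in the LQG setting. *IEEE J. Sel. Areas Inf. Theory.*
- Fournier, Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields.*
- García Trillos, Jaffe, Sen (2025). Wasserstein-Cramér-Rao theory of unbiased estimation. arXiv:2511.07414.
- García Trillos, Slepčev (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*
- Goldman, Huesmann (2022). A fluctuation result for the displacement in the optimal matching problem. *Ann. Probab.*
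- Goldman, Huesmann, Otto (2021). Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.*
- González-Sanz, Mordant, Sheng (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.
- Kim, Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*
- Kitagawa, Mérigot, Thibert (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.*
- Kono (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.
- Liang (2021). How well generative adversarial networks learn distributions. *JMLR.*
- Niles-Weed, Berthet (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*
- Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV.*
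- Schreuder, Brunel, Dalalyan (2021). Statistical guarantees for generative models without domination. *ALT.*
- Stampacchia (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier.*
- Stéphanovitch, Aamari, Levrard (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*

---

# Supplementary Materials

## A. Notation and Known Results

Put $h=n^{-1/d}$ and $H=1/\lfloor n^{1/d}/\log^3n\rfloor$, so that $h\le H\lessapprox h$. For $f$ of mean zero, write $\|f\|_{-1}=\|\nabla(-\Delta)^{-1}f\|_2$. We use four known results.

- **(F1)** For $\nu\in\mathcal P$, $W_\infty(\nu,\nu_n)\lesssim(\log n/n)^{1/d}$ with probability $1-O(n^{-6})$ (García Trillos & Slepčev, 2015, applied on the unit cube).
- **(F2)** For $\mu,\nu\in\mathcal P$, $W(\mu,\nu)\asymp\|\mu-\nu\|_{-1}$ (Peyre, 2018).
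- **(F3)** If $d\ge5$ and $\omega$ has support of diameter $D$, then its empirical measure satisfies $\mathbb EW^2(\omega,\omega_n)\le C_dD^2h^2$ (Fournier & Guillin, 2015).
- **(F4)** A weakly continuous curve of probability measures solving the continuity equation with bounded velocity is the family of marginals of a random integral curve of that velocity (Ambrosio et al., 2008, Theorem 8.2.1).

Let $K$ be a smooth even probability density supported in the unit ball. Write $K_r$ for its periodized rescaling to radius $r$, and $K_rf$ for the convolution. For some $c_K\in(0,1)$, the Fourier multiplier of $K_r$ is at least $1/2$ on frequencies up to $c_K/r$. Hence
$$\|\Pi_Nf\|_2\le2\|K_rf\|_2\qquad\text{if }rN\le c_K.\tag{2}$$

Partition $\mathbb T^d$ into cubes $Q$ of side $H$. For a function or vector measure $f$, define
$$\|f\|_*^2=\sum_Q|Q|^{-1}\Big(\int_Q|f|\Big)^2.$$
Let $g^\sharp(x)$ be the supremum of $|g|$ within distance $10H$ of the cube containing $x$. The Cauchy–Schwarz and Young inequalities give, for $H\le R\le1$,
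$$\int g^\sharp|f|\le\|g^\sharp\|_2\|f\|_*,\qquad\|K_Rf\|_2\lesssim\|f\|_*,\qquad\|(\nabla^jK_Hf)^\sharp\|_2\lesssim H^{-j}\|f\|_2.\tag{3}$$

Finally, define the dual potential and the slack by
$$v(y)=\min_e\{\tfrac12|e|^2-u(y+e)\},\qquad S(x,y)=\tfrac12|x-y|^2-u(x)-v(y).$$
Then $v$ is periodic, $S(x,y)=\Phi(x)+\Phi^*(y)-\langle x,y\rangle\ge0$, and $S(x,Tx)=0$. If $\|\xi\|_\infty\le H$, both $u$ and $v$ are $H$-Lipschitz.

## B. Supporting Lemmas for Theorem 1

We first bound the displacement uniformly.

**Lemma 1.** *Let $\nu\in\mathcal P$ and $W_\infty(\nu,\omega)\le\eta$, with $\eta$ sufficiently small. Then the displacement from $\nu$ to $\omega$ satisfies $\|\xi\|_\infty\lesssim\eta\log^2(1/\eta)$. By (F1), for $\omega=\nu_n$,*
$$\mathbb P(\|\xi\|_\infty>H)\lesssim n^{-6}.\tag{4}$$

*Proof.* Put $\ell=\log(1/\eta)$ and $R_0=\eta^{1/(d+2)}$. For $\eta\le R\le R_0$, define
$$E(R)^2=\sup_xR^{-d}\int_{B(x,R)}|\xi|^2.$$

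*Step 1: from averages to the supremum.* Convexity gives $\langle\xi(x')-\xi(x),x'-x\rangle\ge-|x'-x|^2$. If $|\xi(x)|>R$ and $e$ is its direction, it follows that $|\xi|\ge R/4$ almost everywhere on $B(x+Re/4,R/16)$. Thus, for a constant $c_0>0$, the condition $E(R)\le c_0R$ implies $\|\xi\|_\infty\le R$. We assume this condition in Steps 2 and 3 and write $E=E(R)$.

*Step 2: a local energy bound.* Gluing the two couplings gives $X\sim\nu$ and $X'=X+D\sim\nu$ with $|D-\xi(X)|\le\eta$. In particular, $|D|\le2R$. Convexity of $\Phi$ gives
$$u(X')-u(X)\le\tfrac12|D|^2-\langle\xi(X),D\rangle\le\tfrac12\eta^2-\tfrac12|\xi(X)|^2.$$
Let $\chi\ge0$ be a $1/R$-Lipschitz cutoff, equal to one on $B(x,R)$ and supported in $B(x,2R)$. Since $X$ and $X'$ have the same law, for every constant $c$,
$$\tfrac12\mathbb E\big[\chi(X)(|\xi(X)|^2-\eta^2)\big]\le\mathbb E\big[(\chi(X')-\chi(X))(u(X')-c)\big].$$
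The last integrand vanishes unless both points lie in $B(x,4R)$.

Put $r=\kappa R$ with $\kappa\le1$, $U=K_ru$, $A=\|\nabla U\|_\infty$ and $c=U(x)$. Then
$$\|u-c\|_{L^2(B(x,4R))}\lesssim R^{1+d/2}(\kappa E+A).$$
By Cauchy–Schwarz, $E^2\lesssim\eta^2+(E+\eta)(\kappa E+A)$, with a constant independent of $\kappa$. Fixing $\kappa$ small yields
$$E\lesssim\eta+A.\tag{5}$$

*Step 3: the averaged equation.* The field
$$J(x)=\mathbb E\int_0^1K_r(x-X-tD)\,D\,dt$$
is divergence free, because $\int\langle J,\nabla g\rangle=\mathbb E[K_rg(X')-K_rg(X)]=0$ for smooth $g$. Replace the kernel by $K_r(x-X)$, then $D$ by $\xi(X)$, and then the density of $X$ by $\nu(x)$. These three replacements show that $f=J+\nu\nabla U$ satisfies
$$\operatorname{div}(\nu\nabla U)=\operatorname{div}f,\qquad\|f\|_\infty\lesssim E^2/R+\eta+R^\sigma E.$$
Testing against $U$ gives $\|\nabla U\|_2\lesssim\|f\|_\infty$. Also, $\|\nabla^2U\|_\infty\lesssim\|\xi\|_\infty/r\lesssim1$.

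Choose $x_0$ with $|\nabla U(x_0)|=A$, and write
$$\nu(x_0)\Delta U=\operatorname{div}\big(f-(\nu-\nu(x_0))\nabla U\big).$$
The Hessian of the periodic Green function, mollified at scale $\eta$, is $O((|y|+\eta)^{-d})$. Therefore
$$A\lesssim\eta+\ell\|f\|_\infty+\int|y-x_0|^{\sigma-d}|\nabla U(y)|\,dy.$$
Splitting at radius $r_0$ bounds the integral by $C(r_0^\sigma A+r_0^{-d}\|\nabla U\|_2)$. For a small constant $r_0$, the first term is absorbed. Together with (5), this gives a constant $C_1\ge1$ such that
$$E(R)\le C_1\ell\big(\eta+E(R)^2/R+R^\sigma E(R)\big).\tag{6}$$

*Step 4: iteration.* Call $R$ good if $E(R)\le R/(4C_1\ell)$. For small $\eta$, a good scale satisfies the condition of Step 1, and $C_1\ell R_0^\sigma\le1/4$. The scale $R_0$ is good because $E(R_0)\lesssim R_0^{-d/2}\eta=R_0\eta^{1/2}$.

If $R$ is good, (6) gives $E(R)\le2C_1\ell\eta$. Since $E(R/2)\le2^{d/2}E(R)$, the scale $R/2$ is good whenever $R\ge2^{d/2+4}C_1^2\ell^2\eta$. We thus reach a good scale of order $\ell^2\eta$, and Step 1 completes the proof. ∎

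The next lemma shows that the slack controls local averages of the map, although $\Phi$ need not be smooth.

**Lemma 2.** *Suppose $\|\xi\|_\infty\le H$.*

*(a) If $Y(x)-x$ is bounded, measurable and periodic, then $\|Y-T\|_*^2\lesssim\int S(x,Y(x))\,dx$.*

*(b) For each cube $Q$ and $G\ge0$, $\int_Q\sup_{|e|\le G}S(x+e,Tx)\,dx\lesssim G^2|Q|$.*

*(c) If $|y-Tx|\ge8H$, then $S(x,y)\ge|y-Tx|^2/4$.*

*Proof.* Define $D_{G,k}(x)=\Phi(x+Ge_k)+\Phi(x-Ge_k)-2\Phi(x)$. It equals $G^2-q(x+Ge_k)+q(x)$, where $q(x)=u(x)-u(x-Ge_k)$ and $|q|\le GH$. Integrating along the $k$th coordinate gives
$$\int_QD_{G,k}\le3G^2|Q|.\tag{7}$$

The function $b_x(e)=\Phi(x+e)-\Phi(x)-\langle e,Tx\rangle$ is convex and nonnegative, and $b_x(\pm Ge_k)\le D_{G,k}(x)$. The definition of $\Phi^*$ gives $S(x,y)\ge\langle e,y-Tx\rangle-b_x(e)$. Hence
$$G|y_k-(Tx)_k|\le S(x,y)+D_{G,k}(x).$$
Integrating over $Q$, using (7), and optimizing $G$ separately on each cube proves (a).

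For (b), note that $S(x+e,Tx)=b_x(e)$. The ball of radius $G$ lies in the convex hull of the points $\pm\sqrt d\,Ge_k$, so the supremum is at most $\sum_kD_{\sqrt dG,k}(x)$. Now apply (7).

For (c), subtracting $S(x,Tx)=0$ and using the Lipschitz bound on $v$ gives $S(x,y)\ge\frac12|y-Tx|^2-2H|y-Tx|$. ∎

We deduce stability under a deformation of both marginals.

**Lemma 3.** *Let $\nu\in\mathcal P$, and let $\Theta-\mathrm{id}$ be periodic and $\delta$-Lipschitz, with $\delta\le1/2$. Suppose the displacements $\xi$ from $\nu$ to $\omega$ and $\xi'$ from $\Theta_\#\nu$ to $\Theta_\#\omega$ are bounded by $H$. Then $\|\xi'\circ\Theta-\xi\|_*\lesssim\delta H$.*

*Proof.* The map $Y(x)=\Theta^{-1}(\Theta x+\xi'(\Theta x))$ sends $\nu$ to $\omega$, and $|Y(x)-x|\le2H$. The function
$$c_x(y)=\tfrac12|y-x|^2-\tfrac12|\Theta y-\Theta x|^2$$
is $O(\delta H)$-Lipschitz on $B(x,2H)$. Equality of the marginals and optimality of $\xi'$ give
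$$\int S(x,Y)\,d\nu=\tfrac12\int(|Y-x|^2-|T-x|^2)\,d\nu\le\int(c_x(Y)-c_x(T))\,d\nu\lesssim\delta H\|Y-T\|_*.$$
Lemma 2(a) yields $\|Y-T\|_*\lesssim\delta H$. Finally, $\xi'\circ\Theta-\xi$ differs from $Y-T$ by at most $2\delta H$. ∎

We next bound the influence of one observation.

**Lemma 4.** *Let $\xi_0,\xi_1$ be the displacements from $\nu\in\mathcal P$ to two empirical measures that differ in one point, with all $n+1$ points distinct. If both displacements are bounded by $H$, then for $H\le R\le1$,*
$$\|K_R(\xi_1-\xi_0)\|_2\lesssim H^dR^{1-d/2}\log n.$$

*Proof. Step 1: interpolation.* Let $\Lambda\subset\mathbb R^d$ be the periodic lift of the $n+1$ points. Let $v_0,v_1$ be the dual potentials, and put $z=v_1-v_0$. Define
$$\Psi(x,t)=\max_{y\in\Lambda}\big\{\langle x,y\rangle-\tfrac12|y|^2+v_0(y)+tz(y)\big\},\qquad0\le t\le1.$$
Then $\Psi(\cdot,0)=\Phi_0$ and $\Psi(\cdot,1)=\Phi_1$. Denote the maximizer by $I(x,t)$. For each $t$, it is unique for almost every $x$.

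Every $x$ is within $H$ of $\Lambda$, and $v_0+tz$ is $H$-Lipschitz. So $r=|I-x|$ satisfies $r^2/2\le H^2/2+H(r+H)$, which gives $r\le3H$. The function $Z=z\circ I=\partial_t\Psi$ is nondecreasing in $t$, and
$$\xi_1-\xi_0=\nabla_x\int_0^1Z\,dt.\tag{8}$$

*Step 2: facet identities.* The map $I$ is constant on the cells of a locally finite polyhedral partition of $\mathbb R^d\times(0,1)$. On the facet between labels $y$ and $y'$, write $[f]=f(y)-f(y')$. Its normal is parallel to $([y],[z])$. Let $\lambda$ be surface measure on the facets divided by $|([y],[z])|$, viewed on $\mathbb T^d\times(0,1)$. The distributional derivatives of piecewise constant functions are then
$$\nabla_x(f\circ I)=[f][y]\,\lambda,\qquad\partial_t(f\circ I)=[f][z]\,\lambda,\qquad\operatorname{div}_xI=|[y]|^2\lambda.$$
Test the last identity against a cutoff at scale $H$ and use $|I-x|\le3H$. For each ball $B$ of radius $O(H)$, this gives
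$$\int_{B\times(0,1)}|[y]|^2\,d\lambda\lesssim H^d.\tag{9}$$

*Step 3: truncation.* Order the values of $z$ at the $n+1$ points as $z_{(1)}\ge\dots\ge z_{(n+1)}$. Put $m=\lceil(n+1)/2\rceil$ and $k_j=\min\{2^j,m\}$. On $\Lambda$, the function $(z-z_{(m)})_+$ is the sum of $O(\log n)$ layers
$$f_j=\min\{(z-z_{(k_{j+1})})_+,\delta_j\},\qquad\delta_j=z_{(k_j)}-z_{(k_{j+1})}.$$
Fix a layer, drop the index, and put $p=k/n$. Integrate the identity for $\partial_t(f\circ I)$ against $\nu$. Since $[f]^2\le[f][z]$ and the two empirical measures differ in one atom,
$$\int[f]^2d\lambda\le L\int\big(f(I(x,1))-f(I(x,0))\big)\,d\nu\le L\delta/n.\tag{10}$$
Fewer than $2k$ points have $f\ne0$, and every facet with $[f]\ne0$ lies within $3H$ of one of them. By (9), (10) and Cauchy–Schwarz,
$$V:=\int|[f]|\,|[y]|\,d\lambda\lesssim(\delta pH^d)^{1/2}.$$

Suppose $k\ge2$. By monotonicity of $Z$, for each $t$ the function $f\circ I(\cdot,t)$ equals $\delta$ on a set of $\nu$-measure at least $(k-1)/n\ge p/2$. It also vanishes on a set of $\nu$-measure at least $1/3$. The Sobolev inequality for functions of bounded variation, integrated in $t$, gives $\delta p^{1-1/d}\lesssim V$. Therefore
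$$\delta\lesssim H^dp^{2/d-1},\qquad V\lesssim H^dp^{1/d}.\tag{11}$$
These bounds also hold for $k=1$. Indeed, each point has another within distance $3H$ and $z$ is $2H$-Lipschitz, so $\delta\le6H^2\lesssim H^dn^{1-2/d}$.

*Step 4: summation.* Put $w=\int_0^1f\circ I\,dt$. If $p\le R^d$, Young's inequality gives
$$\|K_R\nabla w\|_2\lesssim R^{-d/2}V\lesssim H^dR^{1-d/2}.$$
If $p>R^d$, apply (9) and Cauchy–Schwarz on each cube. By (3), (10), (11) and $1/n\le H^d$,
$$\|K_R\nabla w\|_2\lesssim\|\nabla w\|_*\lesssim(\delta/n)^{1/2}\lesssim H^dp^{1/d-1/2}\le H^dR^{1-d/2}.$$
The negative part of $z-z_{(m)}$ is handled in the same way, counting from the smallest value. Summing the layers in (8) completes the proof. ∎

Finally, we bound the mean displacement.

**Lemma 5.** *For $\nu\in\mathcal P$, $\|K_H\mathbb E\xi\|_2\lesssim H^{1+\sigma}$.*

*Proof. Step 1: reduction to a smooth density.* Put $\rho=e^{H^2\Delta}\nu$. Then $\rho\in\mathcal P$ and $\|\nabla^j\rho\|_\infty\lesssim H^{\sigma-j}$ for $j=1,2$.

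The velocity $-\nabla\log e^{\tau\Delta}\nu$ has size $O(\tau^{(\sigma-1)/2})$ and Lipschitz constant $O(\tau^{\sigma/2-1})$. Its flow $\Theta$ over $0\le\tau\le H^2$ sends $\nu$ to $\rho$, and satisfies
$$\|\Theta-\mathrm{id}\|_\infty\lesssim H^{1+\sigma},\qquad\operatorname{Lip}(\Theta-\mathrm{id})\lesssim H^\sigma.$$

Let $\zeta$ be the displacement from $\rho$ to the empirical measure of the points $\Theta Y_i\sim\rho$. When $\xi$ and $\zeta$ are bounded by $H$, Lemma 3 and (3) give $\|K_H(\zeta\circ\Theta-\xi)\|_2\lesssim H^{1+\sigma}$. A change of variables in the convolution gives $\|K_H(\zeta\circ\Theta-\zeta)\|_\infty\lesssim H^{1+\sigma}$. By (4), it suffices to bound $M=\|K_H\mathbb E\zeta\|_2$.

*Step 2: the bias is a second-order remainder.* Since $\mathbb E\zeta$ is the gradient of a periodic function, we can write $K_H\mathbb E\zeta=\nabla g$. Put $\varphi=K_Hg$ and
$$b(x,z)=\int_0^1(1-r)\langle\nabla\varphi(x+rz),z\rangle\,dr.$$
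The empirical measure is unbiased, so $\mathbb E\int(\varphi(x+\zeta)-\varphi(x))\,d\rho=0$. Taylor's formula gives
$$\int\langle\mathbb E\zeta,\nabla\varphi\rangle\,d\rho=-\mathbb E\int\langle(\nabla_xb)(x,\zeta),\zeta\rangle\,d\rho.\tag{12}$$
The left side equals $\int\langle K_H(\rho\,\mathbb E\zeta),\nabla g\rangle$. Since $|\mathbb E\zeta|\lesssim H$, it is at least $M^2/L-CH^{1+\sigma}M$.

Define $a_k(x,z)=\rho(x)z_kb(x,z)$, so that
$$\rho\langle\nabla_xb,z\rangle=\sum_k\partial_{x_k}a_k-\langle\nabla\rho,z\rangle b.$$
By (3) and (4), the last term contributes $O(H^{1+\sigma}M)$ to (12). It remains to prove
$$\Big|\mathbb E\int(\partial_{x_k}a_k)(x,\zeta(x))\,dx\Big|\lesssim H^{1+\sigma}M.\tag{13}$$

*Step 3: differentiating the remainder.* Let $\Theta_t$ be the flow of $e_k/\rho$, and take $t=n^{-3}$. This flow preserves $\rho$, and $\operatorname{Lip}(\Theta_t-\mathrm{id})\lesssim tH^{\sigma-1}$. Move every sample point by $\Theta_t$, and call the resulting displacement $\zeta_t$. Then $\zeta_t$ and $\zeta$ have the same law, so
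$$\mathbb E\int a_k(x,\zeta(x))\,d\rho=\mathbb E\int a_k(\Theta_tx,\zeta_t(\Theta_tx))\,d\rho.$$
Consequently,
$$\mathbb E\int\frac{a_k(\Theta_tx,\zeta)-a_k(x,\zeta)}t\,d\rho=\mathbb E\int\frac{a_k(\Theta_tx,\zeta)-a_k(\Theta_tx,\zeta_t\circ\Theta_t)}t\,d\rho.\tag{14}$$

For $|z|\le\sqrt d$, the function $a_k(\Theta_tx,z)$ and its first two derivatives in $t$ are $O(H^{-d/2-2}M)$, and hence $O(n^2M)$. The left side of (14) is therefore the expectation in (13) plus $O(M/n)$.

On the right side, the event that $\zeta$ or $\zeta_t$ exceeds $H$ contributes $O(n^{-6}n^2M/t)=O(M/n)$. For $|z|\le H$,
$$|\nabla_za_k(\Theta_tx,z)|\lesssim H(\nabla\varphi)^\sharp(x)+H^2(\nabla^2\varphi)^\sharp(x).$$
By (3), this bound has $L^2$ norm $O(HM)$. Outside the exceptional event, Lemma 3 gives $\|\zeta_t\circ\Theta_t-\zeta\|_*\lesssim tH^\sigma$. Thus the right side of (14) is $O(H^{1+\sigma}M+M/n)$.

Since $1/n\le H^{1+\sigma}$, this proves (13). Then (12) gives $M^2\lesssim H^{1+\sigma}M$, as required. ∎

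## C. Proof of Theorem 1

If $N>c_K/H$, then (4) gives $\mathbb E\|\Pi_N\xi\|_2^2\lesssim H^2\lessapprox N^{d-2}/n$.

Otherwise, put $R=c_K/N\ge H$, and let $\xi'$ be the displacement after resampling $Y_1$. Apply the Efron–Stein inequality to each Fourier coefficient and sum. By (2), (4) and Lemma 4,
$$\mathbb E\|\Pi_N(\xi-\mathbb E\xi)\|_2^2\le\frac n2\mathbb E\|\Pi_N(\xi-\xi')\|_2^2\lesssim nH^{2d}N^{d-2}\log^2n+n^{-5}\lessapprox\frac{N^{d-2}}n.$$
By (2) and Lemma 5, $\|\Pi_N\mathbb E\xi\|_2^2\lesssim H^{2+2\sigma}$. Adding the two bounds completes the proof. ∎

## D. Supporting Lemmas for Theorems 2 and 3

For $\mu\in\mathcal P$, let $T_\mu$ be the optimal map from $\mu$ to $\nu_n$, and put $\mathcal S(\mu)=\int S(x,T_\mu x)\,d\mu\ge0$. The definition of $S$ gives the exact identity
$$\tfrac12W^2(\mu,\nu_n)-\tfrac12W^2(\nu,\nu_n)=\int u\,(\mu-\nu)+\mathcal S(\mu).\tag{15}$$

Write $f=\mu-\nu$, $g=(-\Delta)^{-1}f$ and $\varepsilon=\|f\|_{-1}$. Take a smooth Littlewood–Paley decomposition $g=\sum_{k\ge0}g_k$, where $g_k$ has frequencies of length between $2^{k-1}$ and $2^{k+1}$. Since $\|f\|_{C^s}\le2L$, the standard block estimates give
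$$\|\nabla g_k\|_2\lesssim\varepsilon,\qquad\|\nabla g_k\|_\infty\lesssim2^{-k(s+1)},\qquad\|\nabla^2g_k\|_\infty\lesssim2^{-ks}.\tag{16}$$
In particular, $\|\nabla^2g\|_\infty\lesssim1$.

We first show that the loss retains its curvature at distances well below $H$.

**Lemma 6.** *If $\|\xi\|_\infty\le H$, then for all $\mu\in\mathcal P$,*
$$\varepsilon^2\lesssim\mathcal S(\mu)+H^{2+2s},\qquad\mathcal S(\mu)\lesssim\varepsilon^2+H^{2+2s}.$$

*Proof.* The sum of the blocks $\nabla g_k$ with $2^{k+1}\le c_K/H$ has the form $K_HF$, where $\|F\|_2\lesssim\varepsilon$. The remaining blocks sum to $O(H^{1+s})$ uniformly. Thus (3) gives
$$\Gamma:=\|(\nabla g)^\sharp\|_2\lesssim\varepsilon+H^{1+s}.$$
Splitting $f$ at a small multiple of $1/H$ also gives, for every fixed $\kappa>0$,
$$H\|f\|_2\le\kappa\varepsilon+C_\kappa H^{1+s}.$$

Since $T$ and $T_\mu$ have the same target measure,
$$\varepsilon^2=\int gf=\int(g-g\circ T)f+\int(g\circ T-g\circ T_\mu)\,d\mu.$$
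The first integral is at most $\Gamma H\|f\|_2$. For the second, we have
$$|g(y)-g(Tx)|\lesssim(\nabla g)^\sharp(x)\,|y-Tx|+S(x,y).$$
This follows from the mean value theorem when $|y-Tx|\le8H$, and from Taylor's formula and Lemma 2(c) otherwise. By (3) and Lemma 2(a),
$$\varepsilon^2\lesssim\Gamma\big(H\|f\|_2+\mathcal S(\mu)^{1/2}\big)+\mathcal S(\mu).$$
Choosing $\kappa$ small and applying Young's inequality proves the first claim.

For the second claim, the curve $\nu+tf$ solves the continuity equation with velocity $\nabla g/(\nu+tf)$. By (F4), there is a random path with $X_0\sim\nu$, $X_1\sim\mu$ and $|\dot X_t|\le L|\nabla g(X_t)|$. Since $\nabla g$ is Lipschitz, Grönwall's inequality gives $|X_1-X_0|\lesssim|\nabla g(X_0)|$.

The pair $(X_1,TX_0)$ couples $\mu$ and $\nu_n$. Optimality of $T_\mu$ and Lemma 2(b) therefore give $\mathcal S(\mu)\le\mathbb ES(X_1,TX_0)\lesssim\Gamma^2$, where the expectation is over the path. ∎

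We next bound the linear term of (15) uniformly.

**Lemma 7.** *There are random variables $A,B\ge0$ with $\mathbb EA^2+\mathbb EB\lessapprox n^{-2\alpha}$ such that, for all $\mu\in\mathcal P$,*
$$\Big|\int u(\mu-\nu)\Big|\lesssim A\|\mu-\nu\|_{-1}+B.$$

*Proof.* Put $b_k=\|\Pi_{2^{k+1}}\xi\|_2$ and $r=n^{-(s+1)/(2s+d)}$. Choose $k_0$ with $2^{k_0}\asymp n^{1/(2s+d)}$. Since $\int uf=-\sum_k\int\langle\xi,\nabla g_k\rangle$, (16) gives the inequality with
$$A=\sum_{k\le k_0}b_k,\qquad B=\sum_{k>k_0}2^{-k(s+1)}b_k.$$
Theorem 1 yields $\mathbb EA^2\lessapprox r^2+H^{2+2\sigma}$.

In $\mathbb EB$, the terms with $2^k\ge1/H$ sum to $O(H^{2+s})$, because $\mathbb Eb_k\lesssim H$. Each of the other $O(\log n)$ terms is
$$\lessapprox n^{-1/2}2^{k(d/2-2-s)}+rH^{1+\sigma}.$$
The first expression is monotone in $k$. At the two ends of the range it is $O(r^2)$ and $O(H^{2+s})$. Hence
$$\mathbb EA^2+\mathbb EB\lessapprox r^2+H^{2+s}+H^{2+2\sigma}.$$
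The last term is at most $H^{2+s}+H^4$, which completes the proof. ∎

## E. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix $\mu^\circ\in\mathcal M$. Write $\hat\varepsilon=\|\hat\mu-\nu\|_{-1}$ and $\varepsilon^\circ=\|\mu^\circ-\nu\|_{-1}$. On the event $\|\xi\|_\infty\le H$, combining (1), (15) and Lemma 6 gives
$$\hat\varepsilon^2\lesssim(\varepsilon^\circ)^2+\Big|\int u(\hat\mu-\mu^\circ)\Big|+H^{2+2s}+\epsilon_{\rm opt}.\tag{17}$$
By Lemma 7, the integral is $O(A(\hat\varepsilon+\varepsilon^\circ)+B)$. Young's inequality yields
$$\hat\varepsilon^2\lesssim(\varepsilon^\circ)^2+A^2+B+H^{2+2s}+\epsilon_{\rm opt}.$$
The complementary event contributes $O(n^{-6})$ in expectation. Applying (F2) and taking the infimum over $\mu^\circ$ completes the proof. ∎

**Proof of Theorem 3.** For a band-limited model, the integral in (17) is at most $\|\Pi_N\xi\|_2(\hat\varepsilon+\varepsilon^\circ)$. The same argument and Theorem 1 prove the first claim.

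For the second, apply this claim with $C_0L$ in place of $L$. Let $\mu^\circ$ be a smooth Fourier truncation of $\nu$, with multiplier one up to $N/2$ and zero beyond $N$. Its kernel has bounded $L^1$ norm, so $\|\mu^\circ\|_{C^s}\le C_0L$. Moreover,
$$\|\mu^\circ-\nu\|_\infty\lesssim N^{-s},\qquad\|\mu^\circ-\nu\|_{-1}\lesssim N^{-s-1}.$$
Thus $\mu^\circ\in\mathcal M_N$ for large $n$. The result follows from $N^{-2s-2}=N^{d-2}/n$ and $(1+\sigma)/d\ge\beta$. ∎

## F. Proof of Theorem 4

We prove a lower bound for each term of $\alpha$. We use the following volume bound: balls of radius a small multiple of $h$ around $n$ points cover at most half of the torus. For uniform $\nu$ and every sample, this gives
$$W(\nu,\nu_n)\ge\|\xi\|_1\ge c_1h.\tag{18}$$

**The exponent $(s+1)/(2s+d)$.** This is the usual minimax bound (Niles-Weed & Berthet, 2022). To obtain it on the torus, add $m^d$ disjoint smooth mean-zero bumps, of width $1/m$ and height $\pm cm^{-s}$, to the uniform density. Take $m\asymp n^{1/(2s+d)}$.

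Changing one sign gives $\chi^2$ divergence $O(c^2/n)$. Testing against the same bumps with height $1/m$ shows that densities differing in $j$ signs have $W\ge W_1\gtrsim jm^{-s-1-d}$. Assouad's lemma gives worst-case risk $\gtrsim m^{-s-1}$ for every estimator. When this exponent is the smallest, it proves (a) with $\mathcal M=\mathcal P$, and it proves (b).

**The exponent $(s+2)/(2d)$.** Let $\nu$ be uniform. The matrix measure $D\xi+\mathrm{Id}=D^2\Phi$ is positive semidefinite with total trace $d$, so $\xi$ has total variation $O(1)$. By (18), $F=K_{\kappa h}\xi$ satisfies $\|F\|_1\ge c_1h/2$ for a small constant $\kappa$. Put $w=hK_{\kappa h}(F/|F|)$, with $0/0=0$. Then
$$\int\langle\xi,w\rangle\ge c_1h^2/2,\qquad|w|\le h,\qquad\|\nabla^jw\|_\infty\lesssim h^{1-j}.$$

For a small constant $\tau$, let $a=\tau h^{1+s/2}$ and
$$p(x)=\tau h^sw(x)\pm a\sin(2\pi x_1)e_1.$$
Choose the sign so that the second term has nonnegative $L^2$ inner product with $\xi$. Interpolation gives $\|p\|_{C^{s+1}}\lesssim\tau$, so $\mu=(\mathrm{id}+p)_\#\nu$ belongs to $\mathcal P$. For $\tau<c_1/4$,
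$$W^2(\mu,\nu_n)\le\|\xi-p\|_2^2\le W^2(\nu,\nu_n)-(c_1\tau-4\tau^2)h^{2+s}<W^2(\nu,\nu_n).$$

On the other hand,
$$\int\cos(2\pi x_1)\,d\mu=\mp\pi a+O(h^{1+s}+a^2),$$
so $W(\mu,\nu)\ge ca$ for a constant $c>0$. Consider the model
$$\mathcal M=\{\nu\}\cup\{\mu\in\mathcal P:W(\mu,\nu)\ge ca\}.$$
For every sample, the minimizer differs from $\nu$. Its error is therefore at least $ca\asymp n^{-(s+2)/(2d)}$.

**The exponent $2/d$.** This exponent matters only for $d\ge5$, where $n^{-1/2}=o(h^2)$.

*Step 1: two densities with different sampling costs.* Let $\rho_1=\lambda+(1-\lambda)q$, where $q$ is a smooth density supported in a ball of radius $\lambda$. Condition on the number of observations from each mixture component. Convexity of $W^2$, (F3) and Jensen's inequality give
$$\mathbb EW^2(\rho_1,(\rho_1)_n)\le C_d(\lambda^{1-2/d}+\lambda^2)h^2+O(n^{-1/2}).$$
The last term accounts for the fluctuation of the mixture weights. Fix $\lambda$ so that the right side is at most $c_1^2h^2/2$ for large $n$. Put $\rho_t=1-t+t\rho_1$, and choose $L_0$ so that every $\rho_t$ lies in $\mathcal P(s,L_0/2)$.

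*Step 2: a biased gradient.* Let $\varphi_t$ be the smooth mean-zero solution of $-\operatorname{div}(\rho_t\nabla\varphi_t)=\rho_1-1$. Moving a uniform sample along the flow of $\nabla\varphi_t$ produces a sample from $\rho_t$. Denote its empirical measure by $\rho_{t,n}$ and its displacement by $\xi_t$. Define
$$G(t)=\tfrac12W^2(\rho_t,\rho_{t,n}),\qquad\gamma_t=\int\langle\xi_t,\nabla\varphi_t\rangle\,d\rho_t.$$

The function $G$ is Lipschitz. Transporting the optimal coupling at time $t$ along the flow gives a smooth upper bound on $G$ that is exact at $t$. Hence, for almost every $t$,
$$\begin{aligned}G'(t)&=\int\langle\xi_t,\nabla\varphi_t(x+\xi_t)-\nabla\varphi_t(x)\rangle\,d\rho_t\\&=2\int\varphi_t\,d(\rho_{t,n}-\rho_t)-2\gamma_t+O(\|\xi_t\|_\infty^3),\end{aligned}$$
where the second line uses the trapezoid rule. By (18) and Step 1, $\mathbb E[G(0)-G(1)]\ge c_1^2h^2/4$. Using (4) and $H^3=o(h^2)$, we find $t$ with $\mathbb E\gamma_t\gtrsim h^2$. Fix this $t$, set $\nu=\rho_t$, and drop the index.

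Taylor's formula gives $|\gamma|\le|\int\varphi\,d(\nu_n-\nu)|+CW^2(\nu,\nu_n)$. Replacing one observation changes $W^2(\nu,\nu_n)$ by $O(1/n)$, so its variance is $O(1/n)$. Together with (F3), this gives $\mathbb E\gamma^2\lesssim h^4$. By the Paley–Zygmund inequality applied to $\gamma_+$, the event $\mathcal E=\{\gamma\ge c_2h^2\}$ has probability at least $c_3$, for positive constants $c_2,c_3$.

*Step 3: proof of (a).* Let $\mu=(\mathrm{id}+a\nabla\varphi)_\#\nu$, where $a$ is a small constant times $h^2$. For large $n$, we have $\mu\in\mathcal P$, and the map is the gradient of a convex function. Since $\rho_1\ne1$, the norm of $\nabla\varphi_t$ is bounded below uniformly in $t$. Thus $W(\mu,\nu)=a\|\nabla\varphi\|_{L^2(\nu)}\asymp h^2$. On $\mathcal E$,
$$W^2(\mu,\nu_n)-W^2(\nu,\nu_n)\le-2a\gamma+a^2\|\nabla\varphi\|_{L^2(\nu)}^2\le-c_4h^4.\tag{19}$$
Over the model $\{\nu,\mu\}$, the expected error is therefore $\gtrsim h^2$.

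*Step 4: proof of (b) when $\beta=2/d$.* The derivatives of $\nu$ and $\mu$ of each fixed order are bounded uniformly in $n$, and $N$ is a power of $n$. Hence $\Pi_N\nu$ and $\Pi_N\mu$ approximate them uniformly to within $o(h^4)$, and $\Pi_N\mu\in\mathcal M_N$. On $\mathcal E$, (15) and (19) give
$$-\tfrac12c_4h^4+o(h^4)\ge\int u(\hat\mu-\nu)\ge-\|\Pi_N\xi\|_2\|\hat\mu-\nu\|_{-1}-o(h^4).$$
By Theorem 1 and Markov's inequality, $\|\Pi_N\xi\|_2\lessapprox h^2$ with probability at least $1-c_3/2$. Thus, by (F2), $W(\hat\mu,\nu)\gtrapprox h^2$ with probability at least $c_3/2$. This completes the proof. ∎
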